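# Fully Excited Degenerate Motions in Visual-Inertial Self-Calibration: Constructions, Costs and Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Visual-inertial self-calibration is commonly held to leave only four unobservable directions when all six axes are excited. We show that a small, fast vibration defeats this rule, and we determine how far it can be defeated. Take any smooth motion and any finite set of camera measurements. For the full model with 24 IMU intrinsics, we construct a motion that produces the same measurements, equals the original for 99% of the time and stays within $\varepsilon$ of it, yet has at least $4+22$ unobservable directions.

We then classify the fixed subspaces of calibration errors that can be concealed, meaning that their first-order effect on the trajectory stays below $\varepsilon$ at all times. Suppose the original inertial signals span all six axes. The cheapest subspace of dimension $d$ requires inertial signals of mean size $\Theta(\varepsilon^{-1})$ for $1\le d\le15$ and $\Theta(\varepsilon^{-2})$ for $16\le d\le22$, and none exists for $d\ge23$. The effect also holds without linearization. On any compact subset of a 22-dimensional family of intrinsics, a suitable IMU record forces every estimator, given finitely many noisy pixels, to have worst-case error arbitrarily close to half the diameter of the subset or more. The vibrations are adversarial, and the IMU is assumed to resolve them.

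## 1. Introduction

A visual-inertial navigation system (VINS) with low-cost sensors often estimates its calibration while it navigates. Yang et al. (2022) studied the full problem, including gyroscope and accelerometer scale and misalignment, gravity sensitivity, camera intrinsics and spatial-temporal extrinsics. Their Lemma 1 states that fully excited motion leaves only global yaw and translation unobservable. They also list degenerate motions for the IMU intrinsics, in each of which one inertial channel is constant.

This suggests a simple test: check that the trajectory is rich and that all six channels vary. We ask how much such a test can guarantee.

The difficulty is that the camera constrains the *integrated* IMU signals. Rotations do not commute, so a small oscillation produces a net rotation (coning) or a net velocity change (sculling). These effects depend nonlinearly on the intrinsics. They can therefore be arranged to cancel the effect of a calibration error on the visible motion.

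The main contributions are:

- **Fully excited degenerate motions.** Near any smooth motion we construct one with the same camera measurements and 22 exact calibration null directions (Theorems 1 and 3).
- **Matching lower bounds.** For a reference motion spanning all six axes, each fixed nonzero error subspace is either impossible to conceal, or has cost $\Theta(\varepsilon^{1-k})$ for an algebraic invariant $k\in\{2,3,4\}$ (Theorems 1 and 2).
- **A complete classification.** A linear test decides which subspaces can be concealed. The largest dimension is exactly 15 for $k=2$ and exactly 22 for $k=3,4$ (Theorem 3).
- **A lower bound for all estimators.** A suitable IMU record makes the 24 intrinsics act, to any accuracy on compact sets, through only two traces (Theorem 4).

Section 2 reviews earlier work, and Sections 3 and 4 give the models. Sections 5 and 6 treat the linearized system and Section 7 the nonlinear one. Sections 8 and 9 discuss the consequences. The longer proofs are in the appendices.

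## 2. Related Works

### 2.1 Observability and Degeneracy

Full online self-calibration goes back to Li et al. (2014). Yang et al. (2022, 2023) analyzed its linearized observability matrix, and Yang et al. (2024) extended the analysis to several IMUs and cameras. Huai et al. (2022) used Lie derivatives to establish weak observability under general motion. Song et al. (2025) found a missing degeneracy of the extrinsic rotation under straight-line motion. Hernandez et al. (2015) bounded the ambiguity caused by unknown bias drift in terms of motion excitation.

The degenerate motions in these analyses lack excitation. Ours can have as much as desired, and they need no bias drift.

### 2.2 Compensation by Fast Motion

Coning and sculling are classical in strapdown navigation (Goodman and Robinson, 1958; Savage, 1998). Cancelling systematic errors by noncommuting motions is the principle of composite pulses (Brown et al., 2004).

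The closest work in method is by Li and Khaneja (2005). They compensate unknown scale factors on $SO(3)$ by approximating functions with Lie polynomials, and they show that a common phase rotation cannot be compensated. Agrachev et al. (2016) give a general ensemble controllability theorem, and Section 7 uses this method. Generating brackets by oscillation is also standard (Sussmann and Liu, 1991), and costs of the form $\varepsilon^{1-k}$ occur in nonholonomic motion planning (Jean, 2001).

To our knowledge, the classification for the coupled gyroscope–accelerometer model, the sharp dimensions 15 and 22, and the exact null spaces near arbitrary motions are new.

## 3. Sensing Models

### 3.1 IMU Intrinsic Model

We use the model *imu22* of Yang et al. (2022):

$$
{}^I a=R_aD_a(a_m-b_a),\qquad {}^I\omega=D_w(\omega_m-T_g\,{}^Ia-b_g).
$$

Here $D_w,D_a$ are upper triangular with positive diagonals, $R_a$ is a rotation, and $T_g$ is arbitrary. These are the 24 intrinsics.

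Let $R_c$ be the IMU-to-camera rotation. We place the body frame at the IMU with the axes of the camera. The angular velocity and specific force $u=(\omega,f)$ in this frame satisfy

$$
u=M\begin{bmatrix}\omega_m-b_g\\a_m-b_a\end{bmatrix},\qquad
M=\begin{bmatrix}R_cD_w&-R_cD_wT_gR_aD_a\\0&R_cR_aD_a\end{bmatrix}.
$$

By QR factorization, the intrinsics and $R_c$ are coordinates on the 27-dimensional group of block upper triangular matrices whose diagonal blocks have positive determinant. We write a calibration error as $\delta M=EM$, where

$$
E=(B,C,A):=\begin{bmatrix}B&C\\0&A\end{bmatrix}\in\mathbb E\cong\mathbb R^{27}.
$$

It changes the input by $\delta u=Eu$.

### 3.2 Camera Model

Let $R$ and $p$ be the body attitude and position. The camera observes $R^\top(p_f-p)+{}^Cp_I$ through any smooth lens model, with features $p_f$ at positive depth. There are finitely many measurements, and their capture times belong to a set

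$$0=t_0<t_1<\dots<t_N=T.$$

For a rolling shutter, this set contains the capture time of each measured row. Rows are treated as given, as in Yang et al. (2022).

## 4. System Models

### 4.1 Linearized System Model

The dynamics are $\dot R=R\lfloor\omega\rfloor$, $\dot v=Rf-g$ and $\dot p=v$, where $\lfloor a\rfloor b=a\times b$. Put $w=v+gt$ and $q=p+gt^2/2$. Then $X=(R,w)\in SE(3)$ satisfies $\dot X=Xu$, with $u\in\mathfrak g=\mathfrak{se}(3)$, and $\dot q=w$.

We use errors of invariant type (Barrau and Bonnabel, 2017):

$$\delta R=\lfloor\theta\rfloor R,\qquad \nu=\delta w+w\times\theta,\qquad \pi=\delta q+q\times\theta-t\nu .$$

Differentiation gives

$$
\dot\theta=R\,\delta\omega,\qquad \dot\nu=R\,\delta f+w\times\dot\theta,\qquad \dot\pi=q\times\dot\theta-t\dot\nu. \tag{1}
$$

The *sensitivity* $S(t):E\mapsto(\theta,\nu,\pi)(t)$ solves (1) with $\delta u=Eu$ and zero initial error. Write $\mathrm{ev}_x(E)=Ex$ and $\Lambda(t,q)(\alpha,\beta)=(\alpha,\beta,q\times\alpha-t\beta)$. Then

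$$
\dot S=\Lambda(t,q)\,\mathrm{Ad}_X\,\mathrm{ev}_u. \tag{2}
$$

Let $\mathcal O$ be the observability matrix of Yang et al. (2022), formed with the exact transition matrix. Its state includes the navigation state, biases, features and all calibration parameters. If $S(t_i)E=0$ for all $i$, then $E$, padded with zeros, is a null vector of $\mathcal O$.

### 4.2 Path-Independent Sensitivities

**Lemma 1.** *Let $\Delta$ denote change since time $0$. Along every motion,*

$$
\begin{aligned}
&\theta(0,0,A)=0,\qquad \nu(0,0,A)=\theta(0,A,0),\\
&\theta(\lfloor a\rfloor,\gamma I,A)=-\Delta R\,a+\gamma\,\Delta w,\\
&S(\lfloor a\rfloor,0,\lfloor a\rfloor+sI)=\Delta\big(-Ra,\ sw-w\times Ra,\ s(q-tw)-(q-tw)\times Ra\big).
\end{aligned}
$$

*Proof.* Differentiate and compare with (1), using $\frac{d}{dt}(Ra)=-R(a\times\omega)$ and $\dot w=Rf$. ∎

Thus five directions have effects that vibration cannot remove:

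$$Z=\{(\lfloor a\rfloor,\gamma I,\lfloor a\rfloor+sI)\}.$$

They are the extrinsic rotation, the isotropic gravity sensitivity and the common accelerometer scale. Let $Z_0\subset Z$ be the part with $\gamma=0$.

### 4.3 Concealment and Depth

Fix a smooth *reference motion* on $[0,T]$, denoted by bars. We call it *spanning* if the values $\bar u(t)$ span $\mathbb R^6$. A motion is *$\varepsilon$-close* to the reference if it has the same initial state and its attitude, velocity and position always differ by at most $\varepsilon$.

A motion *conceals* a subspace $K\subset\mathbb E$ at level $\varepsilon$ if it is $\varepsilon$-close and

$$|S(t)E|\le\varepsilon|E|\qquad(t\in[0,T],\ E\in K).$$

Its *cost* is $L=T^{-1}\int_0^T|u|\,dt$.

For a Lie polynomial $P$ in six generators, let $P(F)\in\mathfrak g$ be its value on the columns of a $6\times6$ matrix $F$. Put $DP(E)=\frac{d}{d\lambda}P(I+\lambda E)|_{\lambda=0}$. The *depth* of $K$ is the least $k$ such that, for every $x\in\mathbb R^6$, some $P$ of degree at most $k$ satisfies

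$$P(I)=x,\qquad DP|_K=0. \tag{3}$$

If there is no such $k$, the depth is infinite. Informally, $P$ is a recipe for moving along $x$ that is insensitive to the errors in $K$.

Constants below may depend on the reference, the capture times, $K$ and the fraction $\mu$ in Theorem 1, but not on $\varepsilon$.

## 5. Observability Analysis

**Theorem 1 (construction).** *Let $K\ne0$ have finite depth $k$, and let $0<\mu<1$. For any smooth reference, any finite set of capture times and all small $\varepsilon$, there is a smooth motion such that:*

1. *it conceals $K$ at level $\varepsilon$, and $\sup|u|=O(\varepsilon^{1-k})$;*
2. *it equals the reference near every $t_i$ and outside a set of measure $\mu T$;*
3. *$S(t_i)E=0$ for all $i$ and all $E\in K$.*

*In particular, it gives the same camera measurements as the reference, and $\dim\ker\mathcal O\ge4+\dim K$.*

*Proof.* See Appendix B. ∎

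The new motion inherits the excitation of the reference. A pointwise condition on derivatives that holds along the reference still holds for a fraction $1-\mu$ of the time. On every time window, the Gram matrix of $(1,u)$ is at least that of $(1,\bar u)$ minus $O(\mu)I$. So Lemma 1 of Yang et al. (2022) fails if "fully excited" means a condition on derivatives over some interval, a lower bound on such a Gram matrix, or a condition on the poses at the capture times.

**Theorem 2 (lower bound).** *Let the reference be spanning, let $K\neq0$ be fixed, and let $\varepsilon$ be small. If $K$ has finite depth $k$, every motion that conceals it at level $\varepsilon$ has $L\ge c\,\varepsilon^{1-k}$, with $c>0$. If $K$ has infinite depth, no such motion exists.*

*Proof.* See Appendix C. ∎

There are also limits on the rank itself. They allow null vectors that mix calibration errors with all other states.

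**Proposition 1.** *Consider $\varepsilon$-close motions that agree with the reference in $R,p,v,\omega$ at every $t_i$. Let $\varepsilon$ be small, and let $d=\dim\ker\mathcal O-\dim\ker\bar{\mathcal O}$.*

1. *There is $c>0$ such that $\varepsilon L\le c$ implies $d\le0$.*
2. *Always $d\le23$.*
3. *We have $d\le22$ under two further assumptions:*
   - *Every first-order change of camera poses, features, camera intrinsics and readout time that preserves the pixels has the same attitude error $\theta$ at all $t_i$.*
   - *The matrix with block rows $[\,I,\ \bar R(t_i),\ \int_0^{t_i}\bar R\,dt,\ \bar R\bar\omega(t_i),\ \bar w(t_i)\,]$ has rank 11.*

*Proof.* See Appendix C. ∎

## 6. Degenerate Motion Identification

### 6.1 Classification

For $K\subset\mathbb E$, define

$$K^\flat=\{(B,C):(B,C,A)\in K\text{ for some }A\}+\{(0,A):(0,0,A)\in K\}.$$

**Theorem 3.** *A nonzero subspace $K$ has finite depth if and only if*

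$$K^\flat\text{ contains no nonzero pair }(\lfloor a\rfloor,\gamma I). \tag{4}$$

*Its depth is then 2, 3 or 4, and $\dim K\le22$. Depth 2 implies $\dim K\le15$. Both bounds are attained:*

$$
\begin{aligned}
K_{15}&=\{Be_1=Be_2=Ce_3=Ae_3=0\}&&\text{has depth }2,\\
K_{22}&=\{B=B^\top,\ \operatorname{tr}C=\operatorname{tr}A=0\}&&\text{has depth }3.
\end{aligned}
$$

*Proof.* See Appendices A and D. ∎

For a spanning reference, Theorems 1–3 give the following complete table.

| Dimension $d$ | Cost of the cheapest fixed $d$-dimensional subspace |
|---|---|
| $1\le d\le15$ | $\Theta(\varepsilon^{-1})$ |
| $16\le d\le22$ | $\Theta(\varepsilon^{-2})$ |
| $d\ge23$ | cannot be concealed for small $\varepsilon$ |

In the triangular coordinates of *imu22*, a symmetric $B$ also moves $R_c$. The 22-dimensional space of pure intrinsic errors with $\operatorname{tr}C=\operatorname{tr}A=0$ satisfies (4) too. So it can be concealed with $R_c$ fixed, at cost $O(\varepsilon^{-3})$.

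### 6.2 Explicit Recipes

Identify $\mathfrak g$ with $\mathbb R^3+\iota\mathbb R^3$, where $\iota^2=0$. The bracket is then the cross product. If $F$ has blocks $(F_w,F_g,F_a)$, its six columns are those of $G=F_w$ and $H=F_g+\iota F_a$. At $F=I+E$,

$$G=I+B,\qquad H=C+\iota(I+A).$$

For $x\in\mathbb R^3$, define Lie polynomials of degrees two and three by

$$
\begin{aligned}
\mathsf M_x(U,V)&=\textstyle\sum_{ijk}\epsilon_{ijk}x_k\,Ue_i\times Ve_j,\\
\mathsf N_x(U,V,W)&=\textstyle\sum_iUe_i\times(Wx\times Ve_i)=(\operatorname{tr}(U^\top V)I-VU^\top)Wx,
\end{aligned}
$$

where each argument is $G$ or $H$. Note that $\mathsf M_x$ is symmetric, $\mathsf M_x(I,V)=(\operatorname{tr}V\,I-V^\top)x$, and $\mathsf M_x(V,V)=2\operatorname{cof}(V)x$. Put

$$
\begin{aligned}
P^\omega_x&=Gx+\tfrac12\mathsf M_x(G,G)-\tfrac12\mathsf N_x(G,G,G),\\
P^f_x&=\tfrac23Hx+\tfrac13\mathsf M_x(G,H)-\tfrac13\mathsf N_x(H,G,G)+\tfrac13\mathsf N_x(G,H,G)-\tfrac16\mathsf N_x(G,G,H).
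\end{aligned}
$$

With $\Omega=(B-B^\top)/2$, expansion gives

$$
\begin{aligned}
P^\omega_x&=x+\Omega x+O(|E|^2),\\
P^f_x&=\iota x+\tfrac13(\operatorname{tr}C)x+\iota\big(\Omega+\tfrac13\operatorname{tr}A\,I\big)x+O(|E|^2).
\end{aligned}
$$

Hence $P^\omega_{x_\omega}+P^f_{x_f}$ satisfies (3) for $K_{22}$.

For $K_{15}$, the columns $Ge_1,Ge_2,He_3$ do not change along the subspace. Together with their pairwise brackets they span $\mathfrak g$, so (3) holds in degree two.

A simpler recipe is $\frac12(G+\operatorname{cof}G)x_\omega+Hx_f$. It produces half of the rotation directly and half by coning, and it conceals the five traceless symmetric gyroscope errors. To leading order, a turn of $0.1$ rad/s then calls for a $1^\circ$ cone at 50 Hz.

### 6.3 Inertial Model Variants

Let $\mathbb E'\subset\mathbb E$ be the error space of a model variant of Yang et al. (2022), including $R_c$, at the ideal calibration. By (4), a concealable subspace meets $Z$ trivially. In every case below, inspection gives $\mathbb E'=(\mathbb E'\cap Z)\oplus(\mathbb E'\cap K_{22})$. For a spanning reference, the largest concealable dimension is therefore $\dim(\mathbb E'\cap K_{22})$.

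| Model | Intrinsics | Largest concealable dimension |
|---|---|---|
| *imu1–imu4* | 15 | 14 |
| *imu11–imu14* | 21 | 19 |
| *imu6, imu21–imu24* | 24 | 22 |
| *imu31, imu34* | 9 | 8 |
| *imu32* | 9 | 9 |
| *imu33* | 6 | 5 |

## 7. Lower Bound for State Estimators

A singular observability matrix might still permit calibration through higher-order effects. We now exclude this possibility on suitable motions.

If the calibration is $FM$ in place of $M$, the same raw readings correspond to the input $Fu$.

**Theorem 4.** *Let $\mathcal F$ be a compact set of matrices $F=(F_w,F_g,F_a)$ on which $F_w$ is invertible and is determined by $F_w^\top F_w$. For any smooth reference and any $\varepsilon,\mu>0$, there is a smooth input $u$ with the following properties.*

1. *For every $F\in\mathcal F$, the motion driven by $Fu$ is $\varepsilon$-close to the motion driven by*
$$\big(\bar\omega+\tfrac13(\operatorname{tr}F_g)\bar f,\ \ \tfrac13(\operatorname{tr}F_a)\bar f\big).$$
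*Both start from the reference initial state.*
2. *The inputs $u$ and $\bar u$ agree outside a set of measure $\mu T$. They have the same average on each cell of a partition of mesh at most $\varepsilon$.*

*Proof.* See Appendix E. ∎

The hypothesis holds on compact sets of *imu22* intrinsics with $R_c$ fixed, by uniqueness of the Cholesky factorization. Among these intrinsics, the conditions $\operatorname{tr}F_g=0$ and $\operatorname{tr}F_a=3$ define a 22-dimensional family $\mathcal F_{22}$ through the nominal calibration.

**Corollary 1.** *Let $\mathcal F\subset\mathcal F_{22}$ be compact and let $\delta>0$. Suppose the finitely many pixels have independent Gaussian noise of positive variance, and the IMU noise and bias laws do not depend on $F$. There is a noise-free IMU record such that, on the motions that generate it, every estimator satisfies*

$$\sup_{F\in\mathcal F}\mathrm E_F|\hat F-F|\ \ge\ \tfrac12(1-\delta)\operatorname{diam}\mathcal F .$$

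*This holds even if the features, the initial state and all other parameters are known.*

*Proof.* Use the record of Theorem 4. The IMU data have the same law for all $F$, and the pixel means differ by $O(\varepsilon)$. For small $\varepsilon$, any two data laws are within total variation distance $\delta$. The triangle inequality then gives

$$\mathrm E_{F_0}|\hat F-F_0|+\mathrm E_{F_1}|\hat F-F_1|\ge(1-\delta)|F_0-F_1|.$$

Choose $F_0,F_1$ attaining the diameter. ∎

If $\mathcal F$ has a center of symmetry, returning that center is thus nearly optimal, although it ignores the data. The dimension 22 cannot be increased in this construction.

**Proposition 2.** *Let the reference be spanning, and let $\mathcal F$ be a smooth submanifold of calibrations of dimension at least 23. For small $\varepsilon$, no input $u$ makes all the motions driven by $Fu$, $F\in\mathcal F$, $\varepsilon$-close to the reference.*

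*Proof.* See Appendix E. ∎

## 8. Discussion: Is Excitation Enough?

Excitation does not certify IMU self-calibration unless the fast part of the motion is also controlled. Proposition 1 identifies a quantity that does control it: the deviation from a known observable trajectory, multiplied by the mean size of the inertial signals. When this product is small, observability persists. This is relevant when a dataset is diagnosed by simulating its ground-truth trajectory, as Yang et al. (2022) do for EuRoC.

The results have four limitations:

- The vibration is designed for the trajectory. We do not claim that ordinary platform vibration conceals calibration errors.
- Its rates grow as $\varepsilon\to0$, so a real IMU eventually saturates or runs out of bandwidth. We have not optimized the constants or run experiments.
- Theorem 2 concerns a fixed subspace concealed at all times. For rank loss at fixed capture times, we prove only the bounds of Proposition 1.
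- Lie-derivative tests assume noise-free continuous observation, so the results do not contradict them. Those tests can pass while the sensitivity is arbitrarily small.

## 9. Conclusions and Future Work

Every smooth motion is arbitrarily close to one that gives the same finite set of camera measurements and has 22 unobservable calibration directions. For spanning references, we determined which fixed subspaces can be concealed and the exact order of the cost. Two natural problems remain: finding the sharp constants, and finding the cost of the nonlinear concealment in Theorem 4.

## Appendix A: Lie Polynomials and Loops

For a Lie polynomial $P$, put $P^\sharp=DP-\mathrm{ev}_{P(I)}$, and let

$$V_k=\{P^\sharp:\deg P\le k\}\subset\operatorname{Hom}(\mathbb E,\mathfrak g).$$

Adding a linear polynomial changes $P(I)$ freely and leaves $P^\sharp$ unchanged. Hence

$$\operatorname{depth}K\le k\iff \mathrm{ev}_x|_K\in V_k|_K\ \text{ for all }x. \tag{5}$$

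Since $V_1=0$, a nonzero $K$ has depth at least two.

### A.1 Loops

Use coordinates $y=(\varphi,z)\mapsto Y=(\exp\lfloor\varphi\rfloor,z)$ near the identity of $SE(3)$. Define the $\operatorname{Hom}(\mathbb E,\mathfrak g)$-valued one-form

$$\eta=\mathrm{Ad}_Y\,\mathrm{ev}_{Y^{-1}dY}.$$

Let $\eta_j$ be the part of its Taylor series whose coefficients are homogeneous of degree $j-1$.

**Lemma 2.** *A linear functional $\lambda$ annihilates $V_k$ if and only if $\lambda\eta_2,\dots,\lambda\eta_k$ are closed. Consequently, $V_k$ is spanned by the integrals $\oint\eta_j$, $2\le j\le k$, over smooth loops based at $0$.*

*Proof.* Put $\partial_{x,x'}(E)=[Ex,x']+[x,Ex']-E[x,x']$. Identify $x$ with the linear polynomial $F\mapsto Fx$. The product rule gives

$$[x,P]^\sharp=\partial_{x,P(I)}+\mathrm{ad}_xP^\sharp .$$

Right-nested brackets span the Lie polynomials. By induction, $V_k$ is therefore spanned by the maps $\mathrm{ad}_{x_1}\cdots\mathrm{ad}_{x_j}\partial_{x,x'}$ with $j\le k-2$.

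On left-invariant fields, $d\eta(x,x')=\mathrm{Ad}_Y\partial_{x,x'}$. The maps above are thus its derivatives of order at most $k-2$ at the identity. So $\lambda$ annihilates them exactly when $d(\lambda\eta)=O(|y|^{k-1})$, which is the first assertion.

A polynomial one-form is closed exactly when all its loop integrals vanish. This gives the second assertion. ∎

### A.2 The Attainable Changes

Let $\mathcal V$ consist of the linear maps $(\alpha,\beta):\mathbb E\to\mathbb R^3\times\mathbb R^3$ satisfying

$$
\begin{gathered}
\alpha(0,0,A)=0,\qquad \beta(0,0,A)=\alpha(0,A,0),\\
\alpha(\lfloor a\rfloor,\gamma I,0)=0,\qquad \beta(\lfloor a\rfloor,0,\lfloor a\rfloor)=0 .
\end{gathered}
$$

By Lemma 1, $\oint\eta\in\mathcal V$ for every loop. Scaling the loop and taking Taylor coefficients gives $V_k\subset\mathcal V$ for all $k$.

We use the following classical type of identity (cf. Razmyslov, 1973):

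$$
-2(x\cdot x)(a\times b)=(x\times(x\times a))\times b+a\times(x\times(x\times b))+x\times(x\times(a\times b)). \tag{6}
$$

To check it, use $x\times(x\times a)=xx^\top a-(x\cdot x)a$ and, for symmetric $W$,

$$Wa\times b+a\times Wb+W(a\times b)=(\operatorname{tr}W)\,a\times b.$$

The identity also holds over the dual numbers. By polarization, multiplying a bracket by an entry of $G^\top G$ or $G^\top H$ gives a Lie polynomial of degree two higher, with no linear term.

**Lemma 3.** $V_4=\mathcal V$.

*Proof.* Let $\ell,\ell_0$ be linear functionals on $3\times3$ matrices, with $\ell_0(I)=0$. Multiply $\ell(G^\top G-I)$ or $\ell_0(G^\top H)$ by $Ge_i\times Ge_j$ or $Ge_i\times He_j$. The products have degree at most four and vanish at $I$. Their derivatives span the maps

$$
\ell(B+B^\top)e,\quad \big(\ell_0(C)+\iota\ell_0(A+B^\top)\big)e,\quad \iota\ell(B+B^\top)e,\quad \iota\ell_0(C)e,
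$$

with $e\in\mathbb R^3$. Also, $\operatorname{cof}(H)e$ vanishes at $I$ and has derivative $\iota(\operatorname{tr}C\,I-C^\top)e$.

Given an element of $\mathcal V$, subtract maps of the first two types to make $\alpha=0$. The remaining $\beta$ is a sum of a function of $B+B^\top$ and a function of $C$. The last three types span these. ∎

### A.3 The Finite-Depth Criterion

For $(\alpha,\beta)\in\mathcal V$, regard $\alpha$ as a function of $(B,C)$. If $(\alpha,\beta)=-\mathrm{ev}_x$ on $K$, the relations defining $\mathcal V$ give

$$\alpha(B,C)=-Bx_\omega-Cx_f\qquad\text{on }K^\flat. \tag{7}$$

If $(\lfloor a\rfloor,\gamma I)\in K^\flat$, it follows that $a\times x_\omega+\gamma x_f=0$. Finite depth requires this for all $x$, and so implies (4).

Conversely, assume (4). Choose a linear $\alpha$ that satisfies (7) and vanishes on all $(\lfloor a\rfloor,\gamma I)$. Put $\beta(B,C,A)=\alpha(0,A)+\psi(B,C)$, where $\psi$ is linear and

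$$
\psi(\lfloor a\rfloor,0)=-\alpha(0,\lfloor a\rfloor),\qquad
\psi(B,C)=-Ax_f-\alpha(0,A)\ \text{ for }(B,C,A)\in K.
$$

The second prescription is well defined by (7), and the two are compatible by (4). Then $(\alpha,\beta)\in\mathcal V=V_4$ equals $-\mathrm{ev}_x$ on $K$. So the depth is at most four.

Finally, (4) gives $\dim K^\flat\le18-4$ and $(0,0,I)\notin K$. Hence $\dim K\le14+8=22$.

## Appendix B: Proof of Theorem 1

### B.1 Elementary Loops

**Lemma 4.** *Let $k\in\{2,3,4\}$. For small $h\in V_k$ there are smooth loops $y_h$, compactly supported in $(0,1)$ and $C^1$-continuous in $h$, such that*

$$\int_0^1y_h\,dt=0,\qquad \|y_h\|_{C^1}=O(|h|^{1/k}),\qquad \oint_{y_h}\eta=h+O(|h|^{6/k}).$$

*Proof.* By Lemma 2, choose a basis $h_i=\oint_{y_i}\eta_{j_i}$ of $V_k$ with $2\le j_i\le k$. The matrix $(m^l)$, with $1\le m\le4$ and $2\le l\le5$, is invertible. So for each $i$ there are integers $n_m$ and $n_0>0$ with $\sum_m n_mm^l=n_0\delta_{l,j_i}$ for these $l$.

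Concatenate $n_m$ copies of $my_i$, reversing direction when $n_m<0$. Append an out-and-back segment to make the time average zero. This segment changes no line integral. Since $\eta_1$ is exact, scaling the resulting loop by $\rho$ gives the integral $n_0\rho^{j_i}h_i+O(\rho^6)$.

For $h=\sum a_ih_i$, run these loops in fixed disjoint time slots with $\rho=(|a_i|/n_0)^{1/j_i}$. Reverse the $i$th loop when $a_i<0$. ∎

### B.2 Controlling the Position Error

Let $\mathcal V^+$ consist of the triples $(\alpha,\beta,\chi)$ with $(\alpha,\beta)\in\mathcal V$ and $\chi|_{Z_0}=0$. Put $\Gamma(t)=\Lambda(t,\bar q(t))\mathrm{Ad}_{\bar X(t)}$. Directly from the definitions, $\mathrm{Ad}_X\mathcal V=\mathcal V$ and $\Gamma(t)\mathcal V\subset\mathcal V^+$.

We claim that $\Gamma(t)\mathcal V+\Gamma(t')\mathcal V=\mathcal V^+$ for $t\ne t'$. It suffices to obtain each $(0,0,\chi)\in\mathcal V^+$. Define

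$$\alpha(B,C,A)=-\frac{\chi(0,0,C)}{t'-t},\qquad \beta=\frac{(\bar q(t')-\bar q(t))\times\alpha-\chi}{t'-t}.$$

Then $(\alpha,\beta)\in\mathcal V$, and $\big(\Lambda(t',\bar q(t'))-\Lambda(t,\bar q(t))\big)(\alpha,\beta)=(0,0,\chi)$. This proves the claim.

Fix one interval $J=[t_i,t_{i+1}]$. By the claim, no nonzero functional on $\mathcal V^+$ annihilates $\int_J\Gamma h\,dt$ for all smooth $h:J\to\mathcal V$. We may therefore choose smooth $\mathcal V$-valued functions $h_\zeta$, linear in $\zeta\in\mathcal V^+$, such that

$$\int_J\Gamma h_\zeta\,dt=\zeta.$$

By (5), also choose $h(t)\in V_k$, linear in $\bar u(t)$, with $h(t)=-\mathrm{ev}_{\bar u(t)}$ on $K$.

### B.3 The Motion

Divide $J$ into $n$ cells of length $\tau$, and put $\rho=\tau^{1/k}$. On the cell $[t',t'+\tau]$, run two loops in succession, each for time $\mu\tau/2$. The first is $y_{\tau h(t')}$, from Lemma 4 for $V_k$. The second is $y_{\tau h_\zeta(t')}$, from Lemma 4 for $V_4$. Let $y=(\varphi,z)$ be the resulting path, extended by zero, and define

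$$R=\bar R\exp\lfloor\varphi\rfloor,\qquad w=\bar w+\bar R(t')z.$$

Because $\int z\,dt=0$, the position also returns to the reference after the loops. This proves assertion 2.

Suppose $|y|=O(r)$ and $|\dot y|=O(r/\tau)$. We show that the increment of $S-\bar S$ over the cell is

$$\Gamma(t')\oint\eta+O\big(\tau r(r+\tau)\big). \tag{8}$$

First, $|q-\bar q|=O(\tau r)$. Replacing $q$ by $\bar q$ in (2) thus changes the integral by $O(\tau r(r+\tau))$. The integrand now has the form $a(t,y)+b(t,y)\dot y$, where $a,b$ are smooth uniformly in $t'$, and

$$a(t,0)=\dot{\bar S}(t),\qquad b(t',y)\dot y=\Gamma(t')\eta(\dot y).$$

Taylor expansion gives

$$
\begin{aligned}
a(t,y)-a(t,0)&=a_y(t',0)y+O(r(r+\tau)),\\
b(t,y)-b(t',y)&=(t-t')b_t(t',0)+O(\tau(r+\tau)).
\end{aligned}
$$

Both leading terms integrate to zero, since $\int y\,dt=0$ and $\int(t-t')\dot y\,dt=-\int y\,dt$. This proves (8).

### B.4 Exact Cancellation

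Write the increment of $S-\bar S$ over $J$ as

$$\int_J\Gamma h\,dt+\zeta+e(\zeta).$$

The two motions agree at the endpoints, so this increment lies in $\mathcal V^+$ by Lemma 1. Hence $e$ is a continuous map into $\mathcal V^+$.

Restrict to $|\zeta|\le\kappa\rho^2\le1$, with $\kappa\ge1$. Since $\tau\le\rho^2$, we can take $r=\kappa^{1/4}\rho$. Summing (8), and using Lemma 4 and the error bound for Riemann sums, gives

$$|e(\zeta)|=O\big(r(r+\tau)+\tau+\rho^{6-k}+\tau^{1/2}|\zeta|^{3/2}\big)\le c\,\kappa^{1/2}\rho^2,$$

where $c\ge1$ is independent of $\kappa$ and $\rho$. Take $\kappa=c^2$ and $n$ large. By Brouwer's theorem, some $\zeta$ in the ball satisfies $\zeta=-e(\zeta)$.

For this $\zeta$, the increment of $S$ over $J$ is exactly $\int_J\Gamma(\mathrm{ev}_{\bar u}+h)\,dt$, which vanishes on $K$. Repeating the construction on each interval proves assertion 3.

Partial sums of (8), together with the bound $O(r+\tau)$ for an incomplete cell, show that $S(t)|_K=O(\rho)$ at all times. The motion is $O(\rho)$-close, and $|u|=O(\rho/\tau)=O(\rho^{1-k})$. Taking $n$ to be a large multiple of $\varepsilon^{-k}$ proves assertion 1.

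The four yaw and translation null vectors have $E=0$, so they are independent of $K$. ∎

## Appendix C: Proofs of Theorem 2 and Proposition 1

Write an $\varepsilon$-close motion as $X=\bar XY(y)$. Then $|y|=O(\varepsilon)$ and $Y^{-1}\dot Y=u-\mathrm{Ad}_Y^{-1}\bar u$, so $\int|\dot y|\,dt=O(1+L)$. Let $S_6$ denote the $(\theta,\nu)$ rows of $S$. Equation (2) gives

$$\mathrm{Ad}_{\bar X}^{-1}\dot S_6=\eta(\dot y)+\mathrm{ev}_{\bar u}+O(\varepsilon). \tag{9}$$

### C.1 Theorem 2

Suppose $K$ has finite depth $k$. By (5), some functional $\lambda$ on $\operatorname{Hom}(K,\mathfrak g)$ annihilates $V_{k-1}|_K$ but not every $\mathrm{ev}_x|_K$. The reference is spanning, so $\int_0^t\lambda(\mathrm{ev}_{\bar u})\ne0$ for some $t$.

By Lemma 2, $\lambda\eta=d\psi+O(|y|^{k-1})$ for a polynomial $\psi$. Apply $\lambda$ to (9) and integrate up to $t$. The left side is $O(\varepsilon)$, by concealment and integration by parts. Therefore

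$$0<\Big|\int_0^t\lambda(\mathrm{ev}_{\bar u})\Big|=O\big(\varepsilon+\varepsilon^{k-1}(1+L)\big).$$

This gives $L\ge c\,\varepsilon^{1-k}$ for small $\varepsilon$.

If the depth is infinite, (4) fails. There are then $E,(0,0,A')\in K$ and $(a,\gamma)\ne0$ such that, by Lemma 1,

$$\theta(E)+\nu(0,0,A')=-\Delta R\,a+\gamma\Delta w$$

on every motion. Concealment for arbitrarily small $\varepsilon$ would force $-\Delta\bar R\,a+\gamma\Delta\bar w\equiv0$. Differentiating gives $a\times\bar\omega+\gamma\bar f\equiv0$, which is impossible for a spanning reference. ∎

### C.2 Proposition 1

The measurement Jacobians agree with those of the reference. Among the columns of $\mathcal O$, only those for biases and for $\mathbb E$ can change. By (1), the bias columns change by $O(\varepsilon)$.

1. In (9), $\eta(\dot y)=\eta_1(\dot y)+O(\varepsilon|\dot y|)$. Multiplying by $\mathrm{Ad}_{\bar X}$ and integrating by parts gives $S_6-\bar S_6=O(\varepsilon(1+L))$. The same bound holds for position, since $\delta q=\int(\nu-w\times\theta)\,dt$. A sufficiently small perturbation cannot lower the rank.

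2. The $Z_0$ columns are unchanged, by Lemma 1. Delete 23 columns spanning a complement of $Z_0$ in $\mathbb E$. The remaining matrix is within $O(\varepsilon)$ of a matrix of rank at least $\operatorname{rank}\bar{\mathcal O}-23$.

3. Restore the column of $(0,I,0)$. If it depended on the retained columns, there would be a null vector with $E\in Z$ and $\gamma=1$. Its camera attitude errors at the times $t_i$ are
$$\theta(0)-\Delta R\,a+\int_0^{t_i}R\,b\,dt+R\omega\,\delta t_d+\gamma\Delta w,$$
where $b$ is a constant bias error and $\delta t_d$ is the time-offset error. By the first assumption these are all equal. The second assumption persists for small $\varepsilon$ and forces $\gamma=0$, a contradiction. The restored column thus raises the rank by one. ∎

## Appendix D: Depth Two Implies Dimension at Most 15

Together with Appendix A and Section 6.2, this completes the proof of Theorem 3.

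### D.1 A Quaternion Lemma

Identify $\mathbb R^3$ with the imaginary quaternions. For $Q\in\mathbb H^3$ and a real $3\times3$ matrix $W$, put $Q\cdot W=\sum_jQ_j(We_j)$.

**Lemma 5.** *Let $\mathcal Q\subset\mathbb H^3$ be a real subspace of dimension $q\ge1$. Let $r$ be the codimension of*

$$\mathcal N=\{W:\operatorname{Im}(Q\cdot W)=0\text{ for all }Q\in\mathcal Q\}.$$

*Then $r\ge2$, and $r\ge q$ if $q=5$ or $6$. If $q\ge2$ and $r\le3$, then $r=3$ and $\mathcal Q\subset\mathbb He$ for a real unit vector $e$.*

*Proof.* Let $h$ be the quaternionic dimension of the left span $\mathbb H\mathcal Q$. Put $j=\dim(\mathbb H\mathcal Q\cap\mathbb R^3)$, so that $j\le h$. The functional $W\mapsto\operatorname{Re}(Q\cdot W)$ vanishes exactly when $Q$ is real. Hence $\{W:\mathcal Q\cdot W=0\}$ has codimension $4h-j$.

The pairing $\mathcal Q\times\mathcal N$ is real valued. If its rank is $t$, then

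$$r=4h-j-t\ge3h-t.$$

Choose $Q_a\in\mathcal Q$ and $W_b\in\mathcal N$, $1\le a,b\le t$, with $Q_a\cdot W_b=\delta_{ab}$. The map $Q\mapsto(Q\cdot W_b)_b$ is $\mathbb H$-linear from $\mathbb H\mathcal Q$ onto $\mathbb H^t$. It kills a real subspace of $\mathcal Q$ of dimension $q-t$. Thus $t\le h$ and $q\le4h-3t$. In particular $r\ge2h$.

If $q\in\{5,6\}$, then either $h=3$, or $h=2$ and $t\le6-q$. In both cases $r\ge q$. If $q\ge2$ and $r\le3$, then $h=1$, $t=0$ and $j=1$. ∎

### D.2 Reduction to One Case

Let $K$ have depth two. There is a six-dimensional space $U$ of polynomials

$$P=Gm+Hn+\operatorname{cof}(G)c+\textstyle\sum_jG\sigma_j\times He_j+\operatorname{cof}(H)d$$

such that $DP|_K=0$ and the map

$$P\mapsto P(I)=(x_\omega,x_f)=\big(m+c,\ n+\textstyle\sum_j\sigma_j\times e_j\big)$$

is bijective. For $(B,C,A)\in K$, the equation $DP=0$ reads

$$\beta_P(B)+J_P(C)=0, \tag{10}$$

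$$J_P(A)+\textstyle\sum_jB\sigma_j\times e_j+(\operatorname{tr}C\,I-C^\top)d=0. \tag{11}$$

Here $J_P(W)=\operatorname{Im}(Q\cdot W)$ with $Q_j=n_j+\sigma_j$. The map $\beta_P(B)=Bm+(\operatorname{tr}B\,I-B^\top)c$ has the same form, with $Q_j=m_j+e_j\times c$.

Let $q,r$ be the numbers of Lemma 5 for the maps $J_P$. Since $x_f$ is onto, $q\ge3$. Let $b$ be the codimension of the projection of $K$ onto the $B$ block. Counting the three blocks in turn gives

$$\dim K\le27-2r-b. \tag{12}$$

The subspace $U_0=\{P\in U:n=\sigma_j=0\}$ has dimension $6-q$. On it, $P\mapsto(m,c)$ is injective and (10) becomes $\beta_P(B)=0$. Lemma 5 gives $b\ge2$ if $\dim U_0\ge1$.

It also gives $b\ge4$ if $\dim U_0\ge2$. Otherwise, for some fixed $e$, every skew matrix with columns $e_j\times c$ would have the form $\sigma e^\top$. This forces $c=0$ and $m\parallel e$, so $\dim U_0\le1$.

Thus (12) gives $\dim K\le15$ if $q=6$, if $q=5$, or if $q\le4$ and $r\ge4$. In the remaining case, $b\ge4$, $r=3$, and $Q=(n_0+\sigma)e$ for a fixed real unit vector $e$. Then $x_f=n_0e+\sigma\times e$, and (11) becomes

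$$(n_0I+\lfloor\sigma\rfloor)Ae+B\sigma\times e+(\operatorname{tr}C\,I-C^\top)d=0. \tag{13}$$

Let $\delta$ be the dimension of the span of the vectors $d$.

### D.3 The Case $\delta\ge1$

On $K\cap\{B=0\}$, equation (10) gives $Ce=0$. This leaves 15 unknowns in $(C,A)$.

Put $\Pi=I-ee^\top$. The map $C\mapsto(\operatorname{tr}C)\Pi-C^\top$ is a bijection from $\{Ce=0\}$ to $\operatorname{Hom}(\mathbb R^3,e^\perp)$. Indeed, the dimensions agree, and taking traces shows that the kernel is zero. So (13), with $A=0$, has rank at least $2\delta$ in $C$.

The polynomials with $d=0$ constrain only $Ae$. Their quaternions $n_0+\sigma$ span at least $3-\delta$ dimensions. For a fixed nonzero $Ae$, the quaternions whose product with it is real form a line. These polynomials therefore impose three conditions if $\delta=1$, and at least two if $\delta=2$.

In all cases the total rank is at least five. Hence $\dim K\le(15-5)+(9-b)\le15$.

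### D.4 The Case $\delta=0$

The $e$-component of (13) is $Ae\cdot(n_0e-\sigma\times e)=0$. The vectors $n_0e-\sigma\times e$ span $\mathbb R^3$, so $Ae=0$. It follows that $B\Sigma\subset\mathbb Re$, where $\Sigma$ is the span of the vectors $\sigma$. We have $\dim\Sigma\ge2$, and by (12) it suffices to prove $b\ge6$.

This is immediate if $\dim\Sigma=3$. Otherwise $q=3$ and $\dim U_0=3$, and $B\Sigma\subset\mathbb Re$ imposes four conditions. Let $\ell$ be a unit normal to $\Sigma$. The matrices $z\ell^\top$ satisfy these four conditions, and

$$\beta_P(z\ell^\top)=(\ell\cdot m)z+(\ell\times c)\times z.$$

This map of $z$ has rank at least two unless $m\in\Sigma$ and $c\parallel\ell$. If it has rank at least two for some $P\in U_0$, then $b\ge4+2$. If not, the pairs $(m,c)$ fill $\Sigma\times\mathbb R\ell$. Taking $c=0$ then gives $B\Sigma=0$, so again $b\ge6$. ∎

## Appendix E: Proofs of Theorem 4 and Proposition 2

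### E.1 Theorem 4

In the notation of Section 6.2, the desired input minus the unmodified input is $T_{\bar u(t)}(F)$, where

$$T_x(F)=x_\omega+\tfrac13(\operatorname{tr}H)x_f-Gx_\omega-Hx_f .$$

By compactness, $G$ is a continuous function of $G^\top G$ on $\mathcal F$. So $\operatorname{cof}(G)^{-1}T_x$ is affine in $G^\top H$, with real coefficients that are continuous functions of $G^\top G$. Approximate these coefficients by polynomials, using the Stone–Weierstrass theorem.

The columns of $\operatorname{cof}G$ are brackets. By (6), for every $\delta>0$ we therefore obtain Lie polynomials $P_x$, linear in $x$ and without linear terms, such that

$$|P_x(F)-T_x(F)|\le\delta|x|\qquad(F\in\mathcal F).$$

Consider a bracket monomial $P$ of degree $j\ge2$ and a bounded coefficient $a$. The corresponding nested group commutator of factors $\exp(\pm|a\tau|^{1/j}Fe_i)$ equals $I+\tau aP(F)+O(\tau^{1+1/j})$, uniformly on $\mathcal F$. Each factor is generated by a smooth pulse on channel $i$, independent of $F$. The pulses in a commutator have total integral zero.

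Divide $[0,T]$ into cells of length $\tau$. At the start $t'$ of each cell, add to $\bar u$ the pulses for all monomials of $P_{\bar u(t')}$, compressed into time $\tau^2$. Their overlap with $\bar u$ changes the propagator by $O(\tau^2)$. The propagator of the cell is thus

$$I+\tau\big(F\bar u(t')+T_{\bar u(t')}(F)\big)+O(\delta\tau)+o(\tau),$$

and the displacement within the cell is $o(1)$.

The discrete Grönwall inequality bounds the error in $(R,w)$ by $O(\delta)+o(1)$, uniformly in $t$ and $F$. The constant in $O(\delta)$ does not depend on $\delta$. Integration gives the same bound for position. Choose $\delta$ and then $\tau$ small. The pulses occupy total time $T\tau$ and preserve each cell average. ∎

### E.2 Proposition 2

Since $23+5>27$, each tangent space $T_F\mathcal F$ meets $ZF$ nontrivially. On an open set where this intersection has minimal dimension, choose a smooth nonzero section and an integral curve $F(\lambda)$. Then $F'=EF$, where $E(\lambda)\in Z\setminus\{0\}$ has coordinates $(a,\gamma,s)$.

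For any input $u$, Lemma 1 gives

$$\partial_\lambda R=\lfloor-\Delta R\,a+\gamma\Delta w\rfloor R.$$

Suppose the motions along this curve can be made $\varepsilon$-close for every $\varepsilon$. Integrate in $\lambda$ and let $\varepsilon\to0$. This gives

$$-\Delta\bar R(t)\int_0^\lambda a+\Delta\bar w(t)\int_0^\lambda\gamma=0\qquad\text{for all }t,\lambda .$$

The reference is spanning, so $a=\gamma=0$, as in Appendix C.1. Now $\partial_\lambda w=s\Delta w$, and the same argument gives $s=0$. This contradicts $E\ne0$. ∎
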